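# The Exchange Rate between Simulation and Input Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who optimises a simulator with uncertain inputs can spend resources on simulation runs or on real data. We determine how much of one resource replaces the other in the worst case. The setting has finitely many solutions, Gaussian noise, and $J$ parameters in a box, each with its own data source. The responses lie in the unit ball of the function space of a squared exponential kernel with length scale proportional to $\sqrt J$.

If either resource is unlimited, the amount required of the other does not grow with $J$. If both are limited, it does. For $m=J^\alpha$ data and $n=J^\beta$ runs, with $0<\alpha<1$, we find the exact limit of the minimax opportunity cost, except on critical lines and in one triangle of exponents. The limit is a step function. For $\alpha\ge1/2$, step $d$ occurs at $nm^{2d}=J^{2d}$. For $\alpha<1/2$ and $d\ge2$, it occurs at $n=J^d$. With a shared budget and fixed unit costs, the steps are at $J^{2/3},J^{4/5},J^{6/7},\dots$. We also give upper and lower bounds for every finite budget. The lower bounds allow any interleaving of the two actions, while the upper bounds need only data collected in advance from random sources.

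**Keywords:** Input Uncertainty, Simulation Optimisation, Bayesian Optimisation, Minimax Bounds

## 1 Introduction

The solution recommended by a simulation study can be poor for two reasons. The simulator may have been run too few times, or its inputs may have been estimated from too few observations. Ungredda, Pearce and Branke (2020) posed the problem of dividing one budget between the two remedies. Their algorithm, BICO, repeatedly takes the action with the larger value of information per unit cost. In their experiments it performs about as well as the best fixed division chosen in hindsight.

This raises a question about the problem itself. What can the best possible algorithm achieve with $m$ observations and $n$ runs?

With few inputs, the usual picture is a data error of order $m^{-1/2}$ added to a simulation error of order $n^{-1/2}$. Neither resource can then replace the other by more than a constant factor. We show that this picture fails when the inputs are numerous.

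We use the kernel family, box constraints and Gaussian sources of the BICO experiments. We take finitely many solutions and a length scale proportional to $\sqrt J$, where $J$ is the number of inputs. Performance is measured in the worst case over the true parameters and over responses of kernel norm at most one.

In this setting, unlimited simulation gives an opportunity cost of nearly $m^{-1/2}$ for every $J$, and unlimited data gives $n^{-1/2}$ for every $J$. Yet a shared budget must be at least $J^{1-o(1)}$ for the opportunity cost to vanish.

The reason is as follows. A user who has observed a fraction $q$ of the inputs can move the simulator a fraction $q$ of the way towards the true parameters. Interactions of order $d$ then appear at $q^d$ times their true size, and measuring them takes $q^{-2d}$ runs. We prove that this exchange rate is both attainable and unavoidable when $\sqrt J\le m\le J$. With fewer data, a different method takes over: it uses about $J^d$ runs to find the few directions along which interactions of order $d\ge2$ act.

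Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm and the main theorems. Section 5 discusses their consequences, and Section 6 concludes. The proofs are in the Appendix.

## 2 LITERATURE REVIEW

The joint allocation of data and simulation has mostly been studied for ranking and selection. Wu, Wang and Zhou (2017) and Xu, Zheng and Glynn (2020) collect data first and simulate afterwards. Ungredda et al. (2020) interleave the two actions under a Gaussian process model. Song and Kim (2025) and Wang and Zhou (2025) give sequential procedures that approach asymptotically optimal sampling ratios. These analyses keep the number of sources fixed as the budget grows, so the effects studied here do not arise in them.

Worst-case analysis over a ball in a reproducing kernel Hilbert space (RKHS) is standard in Bayesian optimisation (Srinivas et al., 2010; Bull, 2011; Scarlett, Bogunovic and Cevher, 2017). That work has only one kind of observation. Length scales proportional to the square root of the dimension are advocated by Hvarfner, Hellsten and Nardi (2024).

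Several of our tools come from other fields. Ghorbani et al. (2021) showed that kernel regression in high dimension learns one polynomial degree at a time, at sample sizes $J,J^2,\dots$. Huang et al. (2021) and Rajaraman et al. (2024) found costs of order $J^d$ for structured polynomial and ridge bandits, and our hard instances are of their type. We also use the noisy power method (Hardt and Price, 2014), which we modify so that its iterates stay in a box. Estimating Taylor terms from independent subsamples is a familiar device in functional estimation (Nemirovski, 2000). Extrapolating from degraded inputs is the idea behind SIMEX (Cook and Stefanski, 1994).

Our contribution is the minimax trade-off between the two resources, including its thresholds and limiting values. We are not aware of an earlier result that determines it with a growing number of sources.

## 3 PROBLEM FORMULATION

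The *solution space* $X$ has $K\ge2$ elements and the *parameter space* is $A=[-1,1]^J$. The true parameter $a^*\in A$ and the *target function* $\theta:X\times A\to\mathbb R$ are unknown. There are two actions.

- A *simulation run* at a chosen $(x,a)\in X\times A$ returns $\theta(x,a)+\xi$.
- A *data query* to a chosen source $j\in\{1,\dots,J\}$ returns $a^*_j+\xi$.

Each action has its own independent noise $\xi\sim N(0,1)$.

Fix $\kappa>0$. We assume that each $\theta(x,\cdot)$ has norm at most one in the RKHS of

$$
\mathcal K(a,a')=\exp\Big(-\frac{\kappa|a-a'|^2}{2J}\Big).
$$

In particular $|\theta|\le1$. An algorithm makes at most $m\ge1$ data queries and $n\ge1$ runs, in any adaptive and possibly random order, and then recommends a solution $x_r$. Its opportunity cost and the minimax value are

$$
OC(x_r)=\max_x\theta(x,a^*)-\theta(x_r,a^*),\qquad
R_J(m,n)=\inf_{\text{algorithms}}\ \sup_{\theta,a^*}\ \mathbb E[OC(x_r)].
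$$

The results are expressed through

$$
c_K=2\Big(1-\frac1K\Big),\qquad
\tau_d=\Big(e^{-\kappa}\sum_{k>d}\frac{\kappa^k}{k!}\Big)^{1/2},\quad d\ge-1 .
$$

Thus $\tau_d^2$ is a Poisson tail probability and $\tau_{-1}=1$.

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\kappa$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A *sign vector* has independent uniform $\pm1$ entries.

## 4 The DEXO Algorithm

The Data-first Extrapolation and Optimisation algorithm (DEXO) estimates the low-order terms of $\theta(x,a^*)$ one at a time. It does not need an accurate estimate of $a^*$.

### 4.1 Model for the Target Function

Write $u=a/\sqrt J$, $u^*=a^*/\sqrt J$ and $\gamma_k=(\kappa^k/k!)^{1/2}$. Expanding the exponential shows that $\mathcal K$ has the feature map $e^{-\kappa|u|^2/2}\bigoplus_k\gamma_ku^{\otimes k}$. Its unit ball therefore consists of the functions

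$$
f(a)=e^{-\kappa|u|^2/2}\sum_{k\ge0}\gamma_kT_k(u,\dots,u),\qquad \sum_k\|T_k\|_F^2\le1, \tag{1}
$$

where $T_k$ is a symmetric $k$-linear form. Let $f^{\le d}$ be the sum of the terms with $k\le d$. Since $|u|\le1$ and Poisson tails increase with the mean, Cauchy–Schwarz gives

$$
|f(a)-f^{\le d}(a)|\le\tau_d\qquad(a\in A). \tag{2}
$$

Each solution $x$ has its own forms $T_k$. We suppress this dependence.

### 4.2 Sketching the True Parameters

Let $L=\lceil4\ln(2m)\rceil$. A *sketch* with budget $m_0\in[L,m]$ selects $s=\min\{J,\lfloor m_0/L\rfloor\}$ sources uniformly without replacement and queries each $\lfloor m_0/s\rfloor$ times. Let $Y$ contain the sample means at these sources and zeros elsewhere. Put

$$
q=s/J,\qquad Z=Y/(q\sqrt J).
$$

**Lemma 1.** *The vector $Z$ has mean $u^*$ and covariance at most $vI$, where $v=4L/m_0$. Moreover $1/q\le\max\{1,vJ\}$. Each sample mean lies outside $[-2,2]$ with probability at most $1/(2m^2)$.*

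Although $Z$ may be far from $u^*$, it is accurate in any one fixed direction. The difficulty is that $\sqrt J Z$ usually lies outside $A$, where the simulator cannot be run.

### 4.3 Simulation Probes

The next lemma isolates one form $T_k$ using only points of $A$. We call its output a *probe*. Multilinearity then allows extrapolation outside $A$.

**Lemma 2.** *Let $0\le k\le D$ and $0<q\le1$, and let $y_1,\dots,y_k\in A$ satisfy $|y_i|^2\le qJ$. Put $\Lambda=e^{k+\kappa/2}3^{D+1}$. One run at a random point of $A$, with noise $\xi$, yields a variable $W$ such that $|W|\le\Lambda(1+|\xi|)$ and*

$$
\Big|\mathbb EW-\gamma_kJ^{-k/2}T_k(y_1,\dots,y_k)\Big|\le\Lambda\Big(\frac{(\kappa q)^{D+1}}{(D+1)!}\Big)^{1/2}.
$$

### 4.4 Recommended Solution

The omitted terms leave an error of up to $\tau_d$ in each prediction. We allow for it by randomising the recommendation.

**Lemma 3.** *Given predictions $\hat\theta_x$ and $\tau>0$, draw $x_r$ from the probability vector $\pi$ that maximises $\sum_x\pi_x\hat\theta_x-\tau\sum_x\pi_x^2$. If $|\hat\theta_x-\theta(x,a^*)|\le\tau+\eta$ for all $x$, with $\eta\ge0$, then the opportunity cost averaged over this draw is at most $c_K\tau+2\eta$.*

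### 4.5 Algorithm

> **Algorithm 1: DEXO**
>
> **Input:** budgets $m,n$ and a degree $d\ge0$. Put $m_0=\lfloor m/(d+1)\rfloor$.
>
> 1. Collect $d$ independent sketches $(Y_i,Z_i)$, each with budget $m_0$. If an entry of some $Y_i$ lies outside $[-2,2]$, recommend any solution and stop.
> 2. Repeat $\lfloor m_0/2\rfloor$ times: query a uniformly random source twice and multiply the two answers. Let $\hat r$ be the average product, clipped to $[0,1]$.
> 3. For each $x$ and each $k\le d$, average $\lfloor n/(K(d+1))\rfloor$ probes at $(Y_1/2,\dots,Y_k/2)$ with $D=2d+1$. Multiply the average by $(2/q)^k$ and call it $\hat H_{x,k}$.
> 4. Set $\hat\theta_x=e^{-\kappa\hat r/2}\sum_{k\le d}\hat H_{x,k}$ and recommend by Lemma 3 with $\tau=\tau_d$.

When $m$ is below $\sqrt J$, we use a different version of Line 3 for $k\ge2$. It finds a short list of important directions by simulation, chooses a point of $A$ that agrees with a sketch in those directions, and probes there. Appendix A.4 gives the details.

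### 4.6 Properties of DEXO

The first theorem holds for every dimension and every budget.

**Theorem 1.** *For $J,m,n\ge1$ and $d\ge0$, put*

$$
\tilde m=\frac{m}{(d+1)\ln(2m)},\qquad p_d=\min\Big\{1,\frac{m+\sqrt{2dJ}}{J}\Big\}.
$$

*(a) We have*

$$
R_J(m,n)\le\Big(c_K+C\min\Big\{1,\frac mJ\Big\}\Big)\tau_d+\frac{C}{\sqrt{\tilde m}}+\frac{C^{d+1}}{\sqrt n}\max\Big\{1,\frac J{\tilde m}\Big\}^{d}.
$$

*(b) We have $R_J(m,n)\ge c/\sqrt m$. Also, for every $h\in[0,\tau_{d-1}]$,*

$$
R_J(m,n)\ge h\big(c_K-e^{\kappa/2}\,h\,p_d^{\,d}\sqrt n\big).
$$

The second theorem gives the exact limit as the number of sources grows.

**Theorem 2.** *Fix $K$, $\kappa$, $\alpha\in(0,1)$ and $\beta>0$. Let $m=J^{\alpha+o(1)}$ and $n=J^{\beta+o(1)}$. Put $\lambda=\min\{1,2-2\alpha\}$, and suppose that*

$$
d\lambda<\beta<(d+1)\lambda
$$

*for an integer $d\ge0$. If $d=1$, suppose also that $\beta>2-2\alpha$. Then*

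$$
\lim_{J\to\infty}R_J(m,n)=c_K\,\tau_d .
$$

*This limit is attained by algorithms that query uniformly random sources and finish collecting data before the first run.*

The extra condition for $d=1$ excludes only the triangle $\alpha<1/2$, $1<\beta\le2-2\alpha$. There we have not determined the limit. Theorem 1 places all limit points in $[c_K\tau_1,c_K\tau_0]$.

## 5 RESULTS AND DISCUSSION

### 5.1 One Limited Resource

With unlimited data, one can simulate arbitrarily close to $a^*$ and obtain an opportunity cost of at most $C/\sqrt n$. With unlimited simulation, Theorem 1(a) with $d=\lceil\ln(2m)\rceil$ gives $C\ln(2m)/\sqrt m$. Neither bound involves $J$. The dependence on dimension in Theorem 2 comes entirely from limiting both resources together.

### 5.2 The Exchange Rate

For an accuracy $\varepsilon\in(0,1)$, let $d$ be the smallest integer with $\tau_d\le\varepsilon$. As $\varepsilon\to0$ we have $d=o(\ln(1/\varepsilon))$, so $C^d=\varepsilon^{-o(1)}$. By Theorem 1(a), an opportunity cost of $C\varepsilon$ is attainable when

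$$
\tilde m\ge\varepsilon^{-2},\qquad n\ge C^{d+1}\varepsilon^{-2}\max\{1,J/\tilde m\}^{2d}.
$$

Conversely, take $h=\min\{\varepsilon,(2e^{\kappa/2}p_d^{\,d}\sqrt n)^{-1}\}$ in Theorem 1(b). An opportunity cost below $\varepsilon/2$ then requires

$$
m\ge c\,\varepsilon^{-2},\qquad n\ge c\,\varepsilon^{-2}\max\Big\{1,\frac{J}{m+\sqrt{2dJ}}\Big\}^{2d}.
$$

For $m\ge\sqrt{dJ}$, the two sets of conditions agree up to logarithmic factors in $m$ and a factor $\varepsilon^{-o(1)}$ in $n$.

Together with Theorem 2, this gives three regimes for learning the terms up to a fixed order $d\ge2$. Factors $J^{o(1)}$ are omitted.

| Data | Runs needed | Effect of more data |
|---|---|---|
| $m=J^\alpha$, $0<\alpha\le1/2$ | $J^d$ | none |
| $\sqrt J\le m\le J$ | $(J/m)^{2d}$ | a factor $F$ saves a factor $F^{2d}$ in runs |
| $m\ge J$ | independent of $J$ | no further saving |

### 5.3 A Shared Budget

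Suppose that runs and data queries have positive unit costs, bounded above and below independently of $J$. Let $R_J(B)$ be the minimax opportunity cost when the total cost is at most $B$.

**Corollary 1.** *If $B=J^\beta$ with $\frac{2d}{2d+1}<\beta<\frac{2d+2}{2d+3}$ for an integer $d\ge0$, then $R_J(B)\to c_K\tau_d$. If $B\to\infty$ with $B\ge J\ln^3B$, then $R_J(B)=B^{-1/2+o(1)}$.*

For $K=2$ and $\kappa=1$, the first limits are as follows.

| Budget exponent $\beta$ | $(0,\frac23)$ | $(\frac23,\frac45)$ | $(\frac45,\frac67)$ | $(\frac67,\frac89)$ |
|---|---|---|---|---|
| Minimax opportunity cost | 0.795 | 0.514 | 0.283 | 0.138 |

An equal division of the budget attains these limits. Interleaving the actions cannot improve them, and neither can choosing sources in the light of simulation output.

The way the data are used does matter. BICO recommends the solution with the best average performance under the posterior of $a^*$.

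**Remark 1.** *Let $m=o(J)$ and use a uniform prior on $A$. Even if $\theta$ is known exactly, the solution maximising the posterior average of $\theta(x,\cdot)$ has worst-case opportunity cost at least $\tau_0-o(1)$.*

That recommendation is optimal on average over the prior. In the worst case, it stays bounded away from the $C\ln(2m)/\sqrt m$ that extrapolation achieves as $m$ grows.

### 5.4 Continuous Solutions

**Corollary 2.** *Let $X$ be a fixed compact subset of a Euclidean space, with a fixed squared exponential kernel $\mathcal K_X$ of unit variance. Let $\theta$ range over the unit ball of the RKHS of $\mathcal K_X(x,x')\mathcal K(a,a')$. Put $\Delta=\max_{x,x'}(2-2\mathcal K_X(x,x'))^{1/2}$. Under the conditions of Theorem 2 on $m$, $n$ and $d$, all limit points of the minimax opportunity cost lie in $[\Delta\tau_d/2,\ 2\tau_d]$.*

## 6 CONCLUSION

For squared exponential responses with length scale proportional to $\sqrt J$, we have determined the worst-case trade-off between simulation and input data. Between $\sqrt J$ and $J$ observations, the two resources substitute for each other at a polynomial rate. The exponent of that rate is twice the order of the interactions that the target accuracy requires.

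The limits on the critical lines and in the excluded triangle remain open. It would also be useful to treat Matérn kernels and sources with very different costs. With very different costs, the adaptive choice of sources made by BICO may improve even the worst case.

## References

- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- Cook, J. R., and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA* 89.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.
- Hardt, M., and Price, E. (2014). The noisy power method: a meta algorithm with applications. *NeurIPS*.
- Huang, B., Huang, K., Kakade, S., Lee, J. D., Lei, Q., Wang, R., and Yang, J. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*.
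- Hvarfner, C., Hellsten, E. O., and Nardi, L. (2024). Vanilla Bayesian optimization performs great in high dimensions. *ICML*.
- Nemirovski, A. (2000). *Topics in Non-Parametric Statistics*. Saint-Flour lectures, Springer.
- Rajaraman, N., Han, Y., Jiao, J., and Ramchandran, K. (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics* 52.
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Song, E., and Kim, T. (2025). Optimizing input data collection for ranking and selection. arXiv:2502.16659.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Ungredda, J., Pearce, M., and Branke, J. (2020). Bayesian optimisation vs. input uncertainty reduction. arXiv:2006.00643.
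- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y., and Zhou, E. (2025). Ranking and selection with simultaneous input data collection. arXiv:2503.11773.
- Wu, D., Wang, Y., and Zhou, E. (2017). Data-driven ranking and selection under input uncertainty. arXiv:1708.08526.
- Xu, J., Zheng, Z., and Glynn, P. W. (2020). Joint resource allocation for input data collection and simulation. *Winter Simulation Conference*.

## A Appendix

We use the following standard facts. For a sign vector $g$, a vector $w$ and a matrix $F$,

$$
\big(\mathbb E\langle w,g\rangle^{2d}\big)^{1/(2d)}\le\sqrt{2d}\,|w|,\qquad
\mathbb P(|\langle w,g\rangle|>t|w|)\le2e^{-t^2/2},\qquad
\mathbb E|Fg|^4\le3\|F\|_F^4. \tag{3}
$$

A product of two sub-Gaussian variables is sub-exponential, with norm at most the product of their norms. By Bernstein's inequality, the average of $N$ independent copies of a variable with sub-exponential norm at most $\sigma$ differs from its mean by more than $t\le\sigma$ with probability at most $2\exp(-cNt^2/\sigma^2)$. See Vershynin (2018, Chapter 2).

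### A.1 Components of the Algorithm

*Proof of Lemma 1.* Each source is selected with probability $q$, so $\mathbb EZ=u^*$. Fix $w\in\mathbb R^J$. The sum of $w_ja_j^*$ over the selected sources has variance at most $q|w|^2$, and has variance zero if $s=J$. Observation noise adds $q|w|^2/\lfloor m_0/s\rfloor$ to the variance of $\langle w,Y\rangle$. Hence

$$
\operatorname{Var}\langle w,Z\rangle\le|w|^2\Big(\frac{\mathbf 1\{s<J\}}s+\frac1{s\lfloor m_0/s\rfloor}\Big)\le|w|^2\,\frac{2L+2}{m_0}\le v|w|^2 .
$$

Here we used that $s<J$ implies $s\ge m_0/(2L)$, which also gives the bound on $1/q$. Finally, each sample mean uses at least $L$ observations. Its error exceeds one with probability at most $2e^{-L/2}\le1/(2m^2)$. ∎

*Proof of Lemma 2.* For $k=0$, use the output of a run at $a=0$. Let $k\ge1$.

Let $t$ have the arcsine law on $[-1,1]$. Let $U_j$ denote the Chebyshev polynomial of the first kind of degree $j$, and let $U_{j,k}$ be its coefficient of $t^k$. The three-term recurrence gives $|U_{j,k}|\le3^j$. Define

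$$
\omega(t)=2\sum_{j=1}^DU_{j,k}U_j(t).
$$

Then $|\omega|\le3^{D+1}$ on $[-1,1]$. By orthogonality, $\mathbb E[\omega(t)t^l]=\mathbf 1\{l=k\}$ for $0\le l\le D$.

Draw independent signs $\sigma_1,\dots,\sigma_k$ and put $y=k^{-1}\sum_i\sigma_iy_i$. Then $y\in A$ and $|y|^2\le qJ$. Run the simulator at $ty$, call the output $O$, and set

$$
W=\frac{k^k}{k!}\,\sigma_1\cdots\sigma_k\,\omega(t)\,e^{\kappa t^2|y|^2/(2J)}\,O .
$$

The bound on $|W|$ follows from $k^k/k!\le e^k$ and $|\theta|\le1$.

Now substitute (1). Averaging over $t$ removes every term of degree at most $D$ except that of degree $k$. This term gives the required value, by the polarisation identity

$$
\mathbb E_\sigma\big[\sigma_1\cdots\sigma_kT_k(y,\dots,y)\big]=\frac{k!}{k^k}T_k(y_1,\dots,y_k).
$$

By Cauchy–Schwarz, the terms of degree above $D$ contribute at most

$$
e^k3^{D+1}\Big(\sum_{l>D}\frac{(\kappa q)^l}{l!}\Big)^{1/2}\le\Lambda\Big(\frac{(\kappa q)^{D+1}}{(D+1)!}\Big)^{1/2}.\qquad∎
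$$

*Proof of Lemma 3.* By optimality there is a number $\nu$ with $\hat\theta_x-2\tau\pi_x\le\nu$ for all $x$, with equality when $\pi_x>0$. Thus $\sum_x\pi_x\hat\theta_x=\nu+2\tau|\pi|^2$. If $x^*$ is a true best solution, the average opportunity cost is at most

$$
\sum_{x\ne x^*}\pi_x(\hat\theta_{x^*}-\hat\theta_x+2\tau+2\eta)
\le\hat\theta_{x^*}-\nu-2\tau|\pi|^2+2\tau(1-\pi_{x^*})+2\eta
\le2\tau(1-|\pi|^2)+2\eta .
$$

Since $|\pi|^2\ge1/K$, the claim follows. ∎

### A.2 The Upper Bound

*Proof of Theorem 1(a).* As $OC\le2$, the bound is trivial if $\tilde m<48$ or $n<K(d+1)$. Otherwise $L\le6\ln(2m)$ gives $m_0\ge4L$ and $v\le48/\tilde m\le1$, and Algorithm 1 is well defined.

By Lemma 1, the algorithm stops in Line 1 with probability at most $1/(2m)$. This contributes at most $1/m$ to the expected opportunity cost. We fix a solution and bound four errors. The first two are bounded without conditioning on the outcome of Line 1.

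*Sketching error.* Write $Z_i=u^*+\zeta_i$ and expand $T_k(Z_1,\dots,Z_k)$ by multilinearity. The $2^k$ terms are orthogonal, because the $\zeta_i$ are independent and centred. A term containing $l$ of the $\zeta_i$ has second moment at most $v^l$. Indeed, their tensor product has second moment matrix at most $v^lI$, and $|u^*|\le1$. Therefore

$$
\mathbb E\big(T_k(Z_1,\dots,Z_k)-T_k(u^*,\dots,u^*)\big)^2\le(1+v)^k-1\le2^kv .
$$

Since $\sum_k\gamma_k2^{k/2}<\infty$, these errors contribute at most $C\sqrt v$ in total.

*Error in the norm.* Each product in Line 2 has mean $|u^*|^2$ and second moment at most $4$. Hence $\mathbb E\big|\hat r-|u^*|^2\big|\le C\sqrt v$. Also $|\sum_{k\le d}\gamma_kT_k(u^*,\dots,u^*)|\le e^{\kappa/2}$, so using $\hat r$ in Line 4 contributes at most $C\sqrt v$.

*Probe bias.* Suppose that the algorithm did not stop. Then $Y_i/2\in A$ and $|Y_i/2|^2\le qJ$. Given the data, Lemma 2 shows that $\hat H_{x,k}$ estimates $\gamma_kT_k(Z_1,\dots,Z_k)$. The biases sum to at most

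$$
\sum_{k\le d}\Big(\frac2q\Big)^ke^{k+\kappa/2}\,9^{d+1}\frac{(\kappa q)^{d+1}}{\sqrt{(2d+2)!}}
\le q\,\frac{C^{d+1}}{(d+1)!}\le Cq\,\tau_d .
$$

The last step uses $\tau_d^2\ge e^{-\kappa}\kappa^{d+1}/(d+1)!$. Note that $q\le\min\{1,m/J\}$.

*Probe noise.* Each probe has standard deviation at most $2\Lambda$. The conditional standard deviations of the $\hat H_{x,k}$ therefore sum to at most $C^{d+1}q^{-d}/\sqrt n$.

Let $\eta=\max_x|\hat\theta_x-\theta^{\le d}(x,a^*)|$, with $\eta=0$ if the algorithm stopped. Summing over solutions gives

$$
\mathbb E\eta\le C\sqrt v+Cq\tau_d+C^{d+1}q^{-d}/\sqrt n .
$$

The result follows from (2), Lemma 3 and $1/q\le\max\{1,48J/\tilde m\}$. ∎

### A.3 The Lower Bound

*Proof of Theorem 1(b).* For the first claim, let

$$
\theta(1,a)=\sqrt\kappa\,e^{-\kappa|u|^2/2}J^{-1}\sum_ja_j ,
$$

and let every other solution have the negative of this response. These functions have the form (1). Consider $a^*=\pm(1,\dots,1)/(2\sqrt m)$.

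Runs have the same law in both cases. The Kullback–Leibler divergence between the two laws of the observations is thus at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Solution 1 is uniquely best in one case and uniquely worst in the other, with a gap of at least $c/\sqrt m$. The algorithm errs with probability at least $1/4$ in one of the cases, which proves the claim.

For the second claim, let $a^*$ be a sign vector. Put $\rho(a)=\langle a,a^*\rangle/J$ and

$$
\phi_d(a)=\frac{e^{-\kappa/2-\kappa|u|^2/2}}{\tau_{d-1}}\sum_{k\ge d}\frac{(\kappa\rho(a))^k}{k!}.
$$

This has the form (1) with $T_k=e^{-\kappa/2}\gamma_k(u^*)^{\otimes k}/\tau_{d-1}$ for $k\ge d$, so it lies in the unit ball. Since $|\rho|\le1$ on $A$,

$$
\phi_d(a^*)=\tau_{d-1},\qquad|\phi_d(a)|\le e^{\kappa/2}\tau_{d-1}|\rho(a)|^d. \tag{4}
$$

Draw $x^\circ$ uniformly from $X$. Give it the response $h\phi_d/\tau_{d-1}$, and give every other solution the negative of this response. Any recommendation other than $x^\circ$ costs $2h$.

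Fix an algorithm. Let $\mathbb P$ be the joint law of $a^*$, $x^\circ$ and all actions and observations. Let $\mathbb P_0$ be the corresponding law when runs return pure noise and data queries are unchanged.

Under $\mathbb P_0$, given the history, the coordinates of $a^*$ that have not been queried are independent uniform signs. At most $m$ coordinates have been queried. By (3) and Minkowski's inequality, every simulated point $a_i$ therefore satisfies

$$
\mathbb E_0|\rho(a_i)|^{2d}\le p_d^{\,2d}.
$$

The chain rule for divergence and (4) give

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=\frac12\,\mathbb E_0\sum_i\theta(x_i,a_i)^2\le\frac12\,n\,e^\kappa h^2p_d^{\,2d}. \tag{5}
$$

Under $\mathbb P_0$ the recommendation is independent of $x^\circ$. Pinsker's inequality now yields

$$
\mathbb P(x_r\ne x^\circ)\ge1-\frac1K-\frac12e^{\kappa/2}h\,p_d^{\,d}\sqrt n .
$$

Multiplying by $2h$ completes the proof. ∎

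### A.4 Scarce Data

In this section we prove the following bound, which improves on Theorem 1(a) when $\alpha<1/2$.

**Proposition 1.** *Let $d\ge2$, $m=J^{\alpha+o(1)}$ and $n=J^{\beta+o(1)}$, with $0<\alpha<1$ and $\beta>d$. Then $\limsup_JR_J(m,n)\le c_K\tau_d$.*

The main tool is a power method whose iterates stay in a box. A coordinate is deleted when it grows too large. We show that few coordinates are ever deleted, and that during some stretch of the computation the deletions have almost no effect.

**Lemma 4.** *Fix an integer $P\ge2$ and put $G=J^{1/(2P-1)}$. Let $M$ be a symmetric $J\times J$ matrix with $\|M\|_F\le1$. Suppose that a call with arguments $(y,h)$, where $\|y\|_\infty\le h$, returns $My+e$. Suppose that, given the past, each fixed vector $w$ satisfies*

$$
\mathbb P\Big(|\langle w,e\rangle|>\frac{h|w|}{2G}\Big)\le J^{-2}. \tag{6}
$$

*Then $O(\ln^9J)$ calls produce a list $\mathcal L$ of $O(\ln^9J)$ vectors for which the following holds with probability $1-o(1)$. Every vector in $\mathcal L$ has norm $O(\ln J)$, and*

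$$
|w^\top Mw'|\le4\max_{z\in\mathcal L}|\langle w,z\rangle|^{1/P}+o(1)
$$

*for all $w,w'$ with entries in $[-2/\sqrt J,2/\sqrt J]$. The implied constants and $o(1)$ terms are uniform in $M$, $w$ and $w'$.*

*Proof.* Let $\ell=\lceil\ln J\rceil$. We perform $\ell^4$ *blocks*, each consisting of $\ell^5$ *passes*. We maintain a set of deleted coordinates, which is initially empty and is never reset.

A pass starts from a new sign vector $y_0$. For $t=1,\dots,P$, let $Q_t$ be the projection that sets the currently deleted coordinates to zero. Make a call with $(Q_ty_{t-1},G^{-(t-1)})$ and write the answer as

$$
y_t=z_t+e_t,\qquad z_t=MQ_ty_{t-1}.
$$

If $t<P$, delete every coordinate $j$ with $|y_{t,j}|>G^{-t}$. This makes the next call admissible. At the end of the pass, add $y_P$ to $\mathcal L$.

*Step 1: a likely event.* Let $M_j$ be row $j$ of $M$, and let $Q$ be the projection at the start of the current block. The projection $Q_t$ is fixed before $e_t$ is drawn, and $Q$ and $Q_1$ are fixed before $y_0$ is drawn. By (3), (6) and a union bound, with probability $1-o(1)$ the following hold in every pass, for all $t$ and $j$:

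$$
|e_{t,j}|\le\tfrac12G^{-t},\qquad|\langle Q_tM_j,e_t\rangle|\le\tfrac12G^{-t}|M_j|,
$$

$$
|\langle Q_1M_j,y_0\rangle|\le\ell|M_j|,\qquad|\langle(Q-Q_1)M_j,y_0\rangle|\le\ell\,|(Q-Q_1)M_j| .
$$

We work on this event.

*Step 2: few coordinates are deleted.* A coordinate newly deleted at step $t$ has $|z_{t,j}|\ge G^{-t}/2\ge|e_{t,j}|$. Hence, for $t<P$,

$$
Q_{t+1}y_t=Q_tz_t+Q_te_t-r_t,\qquad|r_t|\le2|(Q_t-Q_{t+1})z_t|, \tag{7}
$$

where $r_t=(Q_t-Q_{t+1})y_t$. It follows that $|z_{t+1,j}|\le|M_j|(3|z_t|+1)$. Since $|z_{1,j}|\le\ell|M_j|$ and $\sum_j|M_j|^2\le1$, induction gives

$$
|z_{t,j}|\le b|M_j|\quad\text{for all }t\le P,\qquad b=4^P\ell. \tag{8}
$$

Every deleted coordinate therefore has $|M_j|\ge G^{-(P-1)}/(2b)$. The total number deleted is at most $4b^2G^{2P-2}=4b^2J/G=o(J)$.

We also have $|e_P|\le\sqrt J\,G^{-P}=G^{-1/2}$. Together with (8), this gives $|y_P|\le b+1$.

*Step 3: a block with negligible deletions.* In at least one of the $\ell^4$ blocks, the coordinates newly deleted during the block satisfy $\sum_j|M_j|^2\le\ell^{-4}$. Consider any pass of such a block. By Step 1 and the symmetry of $M$,

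$$
|z_1-MQy_0|\le\ell\,\|M(Q-Q_1)\|_F\le\ell^{-1}.
$$

By (7) and (8), for $t<P$,

$$
|z_{t+1}-MQz_t|\le|(Q-Q_t)z_t|+|MQ_te_t|+|r_t|\le3b\ell^{-2}+G^{-1}=o(1).
$$

Since $MQ$ has operator norm at most one, every output of this block satisfies

$$
|y_P-Fy_0|=o(1),\qquad F=(MQ)^P. \tag{9}
$$

*Step 4: conclusion.* In each block, $F$ is fixed at the start and $\|F\|_F\le1$. Let $\hat\Sigma$ be the average of $(Fy_0)(Fy_0)^\top$ over the passes of the block. Without conditioning on Step 1, (3) gives

$$
\mathbb E\|\hat\Sigma-FF^\top\|_F^2\le3\ell^{-5}.
$$

The sum over all blocks is at most $3/\ell$. With probability $1-o(1)$, we thus have $\|\hat\Sigma-FF^\top\|_F=o(1)$ in every block.

Take the block of Step 3, and let $w,w'$ be as in the statement, so that $|w|,|w'|\le2$. By (9),

$$
|F^\top w|\le\max_{z\in\mathcal L}|\langle w,z\rangle|+o(1).
$$

Step 2 gives $|w-Qw|=o(1)$ and $|w'-Qw'|=o(1)$. Put $N=QMQ$. Then $F^\top Q=N^P$, so $|N^Pw|\le|F^\top w|+o(1)$. Hölder's inequality in an eigenbasis of $N$ gives $|Nw|\le|w|^{1-1/P}|N^Pw|^{1/P}$. Finally, $|w^\top Mw'|\le2|Nw|+o(1)$. Combining these bounds proves the lemma. ∎

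*Proof of Proposition 1.* Use half of each budget for Lines 1–3 of Algorithm 1 with degree one. Since $0<\alpha<1$ and $\beta>2$, the bounds of Section A.2 show that $|u^*|^2$ and the terms of degrees $0$ and $1$ are estimated with errors tending to zero in probability. Use the remaining data for one further sketch $Z$.

Choose $P\ge2$ with $3/(2P-1)<\beta-d$, and let $G$ be as in Lemma 4. Fix a large integer $S$. We now estimate $T_k(u^*,\dots,u^*)$ for one solution and one $k\in\{2,\dots,d\}$.

All probes below use $q=1$ and $D=\lceil\ln J/\sqrt{\ln\ln J}\rceil$. In Lemma 2 we then have $\Lambda=J^{o(1)}$, and the bias decays faster than every power of $J$.

*Step 1: reduction to matrices.* Let $M^{(1)},\dots,M^{(S)}$ be independent copies of the symmetric matrix $T_k(\cdot,\cdot,g_3,\dots,g_k)$, where the $g_i$ are independent sign vectors drawn by the algorithm. For $k=2$, each copy is $T_2$. Repeated use of (3) gives $\mathbb E\|M^{(i)}\|_F^4\le3^k$. Moreover,

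$$
\mathbb E\|M^{(i)}\|_F^2\le1,\qquad\mathbb E(w^\top M^{(i)}w')^2=\|T_k(w,w',\cdot,\dots,\cdot)\|_F^2 .
$$

By Markov's inequality, two events hold together with probability at least $1-S^{-1}-3^kS^{-1/2}$. First, $\|M^{(i)}\|_F\le S$ for every $i$. Second, the average of $M^{(i)}\otimes M^{(i)}$ is within $S^{-1/4}$ of its mean in Frobenius norm. The second event implies that, for all $|w|,|w'|\le2$,

$$
\|T_k(w,w',\cdot,\dots,\cdot)\|_F^2\le\max_i(w^\top M^{(i)}w')^2+16S^{-1/4}. \tag{10}
$$

*Step 2: implementing the calls.* Let $M=M^{(i)}/S$ and $y\in A$. Draw a new sign vector $g$, take a probe $W$ at $(g,y,g_3,\dots,g_k)$, and form

$$
V=\frac{J^{k/2}}{\gamma_kS}\,W g .
$$

The mean of $V$ differs from $My$ by an amount that decays faster than every power of $J$. For a unit vector $w$, we have $|\langle w,V\rangle|\le J^{k/2+o(1)}|\langle w,g\rangle|(1+|\xi|)$. Thus $\langle w,V\rangle$ has sub-exponential norm at most $J^{k/2+o(1)}$.

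Average $\lceil J^kG^3\rceil$ independent copies of $V$. By Bernstein's inequality, the error in direction $w$ exceeds $1/(2G)$ with probability at most $2\exp(-G^{1-o(1)})$. This proves (6) for $h=1$ and large $J$. For general $h$, apply the procedure to $y/h$ and multiply the answer by $h$.

Apply Lemma 4 to each $M^{(i)}/S$, and let $\mathcal L$ be the union of the lists. This uses $J^{k+o(1)}G^3=o(n)$ runs and no data.

*Step 3: matching the data.* The sketch $Z$ is independent of $\mathcal L$ and has covariance at most $J^{-\alpha+o(1)}I$. On the events above, the size of $\mathcal L$ and the norms of its members are polylogarithmic in $J$. By Chebyshev's inequality, outside a further event of probability $o(1)$,

$$
|\langle Z-u^*,z\rangle|\le J^{-\alpha/4}\quad\text{for all }z\in\mathcal L .
$$

The algorithm chooses $a'\in A$ such that $u'=a'/\sqrt J$ satisfies the same inequalities. This is a linear feasibility problem, and $a^*$ is feasible. If the problem is infeasible, the algorithm takes $a'=0$.

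The vector $w=u'-u^*$ has entries in $[-2/\sqrt J,2/\sqrt J]$ and satisfies $\max_{z\in\mathcal L}|\langle w,z\rangle|\le2J^{-\alpha/4}$. Lemma 4 and (10) give

$$
\|T_k(w,w',\cdot,\dots,\cdot)\|_F\le4S^{-1/8}+o(1)\qquad\text{for }w'\in\{u',u^*\}.
$$

Replacing the $k$ arguments one at a time, we obtain

$$
|T_k(u',\dots,u')-T_k(u^*,\dots,u^*)|\le4kS^{-1/8}+o(1).
$$

The average of $J$ probes at $(a',\dots,a')$ estimates $\gamma_kT_k(u',\dots,u')$ with an error tending to zero in probability.

*Step 4: recommendation.* Repeat Steps 1–3 for every solution and every $k\in\{2,\dots,d\}$, and combine the estimates as in Line 4 of Algorithm 1. With probability $1-O(S^{-1/2})-o(1)$, each $\theta^{\le d}(x,a^*)$ is estimated to within $O(S^{-1/8})+o(1)$. These bounds are uniform in $\theta$ and $a^*$. By (2), Lemma 3 and $OC\le2$,

$$
\limsup_{J\to\infty}R_J(m,n)\le c_K\tau_d+O(S^{-1/8}).
$$

Letting $S\to\infty$ completes the proof. ∎

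### A.5 Limits of the Opportunity Cost

*Proof of Theorem 2.* We have $p_{d+1}=J^{-\lambda/2+o(1)}$. Since $\beta<(d+1)\lambda$, it follows that $p_{d+1}^{\,d+1}\sqrt n\to0$. Theorem 1(b), with degree $d+1$ and $h=\tau_d$, gives $\liminf R_J\ge c_K\tau_d$.

Theorem 1(a) gives $\limsup R_J\le c_K\tau_d$ whenever $\beta>d(2-2\alpha)$. This covers $\alpha\ge1/2$, the case $d=0$, and the stated range for $d=1$. In the remaining case, $\alpha<1/2$ and $\beta>d\ge2$, so Proposition 1 applies.

In both constructions the sources are chosen uniformly and independently of all runs, so the data can be collected first. In the second construction, letting $S$ grow sufficiently slowly with $J$ attains the limit. ∎

*Proof of Corollary 1.* There are constants $b_1,b_2>0$, depending on the costs, such that

$$
R_J(\lceil b_2B\rceil,\lceil b_2B\rceil)\le R_J(B)\le R_J(\lfloor b_1B\rfloor,\lfloor b_1B\rfloor),
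$$

with the upper bound given by an equal division of the budget. The first claim is Theorem 2 with $\alpha=\beta$.

For the second claim, take the smallest $d$ with $\tau_d\le B^{-1/2}$. Then $d=o(\ln B)$, so $C^d=B^{o(1)}$, $\tilde m=B^{1-o(1)}$, and $\tilde m\ge J$ for large $B$. Theorem 1(a) gives the upper bound, and the first part of Theorem 1(b) gives the lower bound. ∎

*Proof of Corollary 2.* Each $\theta(x,\cdot)$ has norm at most one, and $|\theta(x,a)-\theta(x',a)|\le(2-2\mathcal K_X(x,x'))^{1/2}$. Applying Theorem 2 to arbitrarily fine finite nets of $X$ gives the upper bound.

For the lower bound, suppose that $\Delta>0$ and that $x_1,x_2$ attain it. Put $\psi=(\mathcal K_X(\cdot,x_1)-\mathcal K_X(\cdot,x_2))/\Delta$. This function has norm one and $\psi(x_1)-\psi(x_2)=\Delta$. Take $\theta(x,a)=\sigma\psi(x)\phi_{d+1}(a)$, with $a^*$ a sign vector and $\sigma$ an independent uniform sign.

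As in (5), the divergence from the law with pure-noise runs tends to zero. Under that law $x_r$ is independent of $\sigma$. The opportunity cost averaged over $\sigma$ is then $\tau_d(\max\psi-\min\psi)/2\ge\Delta\tau_d/2$. Since the opportunity cost is bounded, the claim follows. ∎

*Proof of Remark 1.* Fix $a^*\in\{-1,1\}^J$ and $\eta\in(0,1)$. Let $\theta(1,\cdot)=\phi_1$, and let $\theta(x,\cdot)=\eta\,\mathcal K(\cdot,0)$ for $x\ne1$.

Under the posterior, the coordinates that have not been queried are independent and uniform on $[-1,1]$. The posterior mean of $|\rho(a)|$ is therefore at most $m/J+J^{-1/2}$. By (4), solution 1 has posterior average $o(1)$. Every other solution has posterior average at least $\eta e^{-\kappa/2}$.

For large $J$, solution 1 is thus not recommended, and the opportunity cost is at least $\tau_0-\eta$. As $\eta$ is arbitrary, the claim follows. ∎
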